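\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{geometry}
\usepackage[square]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KSD}{\textnormal{c-KSD}}

\begin{document}

\title{An Elementary Proof of the Null Limit of\\
Kernel Stein Tests for Time-to-Event Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fern\'andez, Rivera, Xu and Gretton introduced three kernel Stein statistics for right-censored data. Their main theorem says that, under the null hypothesis, each of them converges to a weighted sum of $\chi^2$ variables. The difficult case is the proportional statistic, whose kernel depends on the whole sample. Its analysis rests on double integrals against counting-process martingales, uniform bounds on the risk function, and degenerate $V$-statistics. We give a proof that needs none of these. The statistic is the norm of an average weighted by reciprocal ranks, and we replace each reciprocal by its tangent line at the conditional mean of the rank. By convexity the error has a fixed sign, so one binomial sum bounds it on the entire time axis. A variance computation then leaves an average of independent vectors. The same argument gives the limit under the alternative. We also make explicit a support condition that the original proof uses, and show that the theorem fails without it.
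\end{abstract}

\section{Introduction}\label{sec:intro}

In a clinical trial or a reliability study, observation of a subject often ends before the event of interest occurs. A goodness-of-fit test for the event time must then work with right-censored data, whose censoring distribution is unknown. \citet{FRXG} extended the kernel Stein tests of \citet{CSG} and \citet{LLJ} to this setting by means of three operators, called \emph{survival}, \emph{martingale} and \emph{proportional}. Their main result, Theorem~8 of their paper, gives the limit law of the three statistics under the null hypothesis. Their Theorem~6 gives the limit under an alternative.

The survival and martingale statistics are ordinary $V$-statistics, and nearly all the work concerns the proportional one. It divides each observation by the number of subjects still at risk, which is small and erratic in the right tail. The original proof writes the statistic as a martingale integral and removes the region beyond the largest observation with a bound from \citet{Yang}. It then replaces the risk function by its mean, using the Glivenko--Cantelli theorem, the uniform bounds of \citet{Gill}, and a theorem on double martingale integrals from \citet{FRlogrank}. A second result of that paper identifies what remains as a degenerate $V$-statistic.

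Later work has simplified the final step of such arguments by dealing directly with random elements of a Hilbert space \citep{FRframework,EU}. These general theorems take as hypotheses either asymptotic normality and tightness, or an influence-function expansion. For the proportional statistic, verifying those hypotheses is the difficulty, and we know of no treatment of it other than the original one. Related scalar results for Kaplan--Meier integrals are due to \citet{Stute} and, by martingale methods, to \citet{Akritas}.

In the present work, we treat the proportional statistic as a rank statistic. Given an observation, the number of other subjects at risk at its time is binomial. Together with the convexity of $x\mapsto1/x$, this bounds the linearization error in $L^1$ (Lemma~\ref{lem:tangent}). The bound is as valid for the largest observation as for a typical one, so the tail needs no separate treatment. No stochastic process appears, and one expansion serves both the null and the alternative. Beyond basic measure theory and the differentiability of smooth kernels, we quote only the central limit theorem in $\mathbb R^d$ and the spectral theorem.

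Several ingredients are classical. Expanding a function of a rank about its conditional mean, and then projecting, is the method of \citet{Hajek}, where the remainder is controlled by a bounded second derivative. \citet{Stute} expands the reciprocal of the risk function and projects the resulting $U$-statistic. Our variance computation is that of \citet{Hoeffding}, for a kernel depending on $n$ as in \citet{PSS}. Lemma~\ref{lem:hardy} is a form of Hardy's inequality, known in survival analysis from \citet{RW} and \citet{EJ}; see also \citet{KW}. Lemma~\ref{lem:clt} is standard, and is proved as in \citet{FRframework}. Our contribution is to use the sign of the remainder, which lets these elementary tools prove the theorem under its original moment condition.

The paper is organized as follows. Section~\ref{sec:background} fixes notation, Section~\ref{sec:operators} recalls the operators, and Section~\ref{sec:ranks} states the rank expansion. Section~\ref{sec:test} states the two limit theorems and compares their hypotheses with the original ones. All proofs are in the Appendix. We do not revisit the separate questions of when the population discrepancy is positive (Theorem~7 of \citet{FRXG}) and of bootstrap calibration.

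\section{Background}\label{sec:background}

\paragraph{Kernels}
Let $\HH$ be a reproducing kernel Hilbert space on $[0,\infty)$ with kernel $K$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Throughout, $K$ has continuous second-order derivatives, and $K$ and $\partial_x\partial_yK$ are bounded. Write $K_x=K(x,\cdot)$ and $K_x'=\partial_xK(x,\cdot)$. Then $\HH$ is separable, its elements are continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, the function $K'_x$ belongs to $\HH$, and
\[
\omega(x)=\langle\omega,K_x\rangle,\qquad
\omega'(x)=\langle\omega,K_x'\rangle,\qquad
\langle K_x',K_y'\rangle=\partial_x\partial_yK(x,y)
\]
for $\omega\in\HH$ \citep[Section 4.3]{SC}. In particular, $\|K_x\|$ and $\|K_x'\|$ are bounded. Expectations of random vectors are Bochner integrals, and $\|\zeta\|_2=(\E\|\zeta\|^2)^{1/2}$.

\paragraph{Censored Data}
An event time $X$ and a censoring time $C$ are independent and non-negative, and have densities. We observe independent copies $(T_i,\Delta_i)$, $1\le i\le n$, of $T=\min\{X,C\}$ and $\Delta=\ind_{\{X\le C\}}$. The letters $f$, $S$ and $\lambda=f/S$ denote densities, survival functions and hazards, and the null hypothesis is $f_X=f_0$. Thus $S_T=S_XS_C$. Put $\tau=\sup\{x:S_T(x)>0\}$. On $(0,\tau)$,
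\begin{equation}\label{eq:law}
\Prob(T\in dx,\ \Delta=1)=\lambda_X(x)S_T(x)\,dx,\qquad
\Prob(T\in dx)=-S_T'(x)\,dx .
\end{equation}
The risk function is $Y(x)=\#\{j\le n:T_j\ge x\}$.

\section{Three Stein Operators}\label{sec:operators}

For $c\in\{s,m,p\}$, the operators of \citet{FRXG} are
$(\mathcal T_0^{(c)}\omega)(x,\delta)=\langle\omega,\xi^{(c)}(x,\delta)\rangle$,
with $\xi^{(c)}$ given below. With each one we list the standing assumptions that we retain from that paper. For $c\in\{s,p\}$ the null density is smooth there. We use only that $\lambda_0$ is locally absolutely continuous on $\{x>0:S_0(x)>0\}$.

\paragraph{Survival operator}
With $\phi(x,\delta)=\delta\lambda_0'(x)/\lambda_0(x)-\lambda_0(x)$, let
\[
\xi^{(s)}(x,\delta)=\delta K_x'+\phi(x,\delta)K_x+\lambda_0(0)K_0 .
\]
It is assumed that $\int_0^\infty|(\omega f_0S_C)'|<\infty$ for all $\omega\in\HH$, and that $\lim_{x\downarrow0}\lambda_0(x)\|K_x\|<\infty$. Hence $\lim_{x\downarrow0}\lambda_0(x)\omega(x)$ exists and is a bounded linear functional of $\omega$. The term $\lambda_0(0)K_0$ stands for its representer.

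\paragraph{Martingale operator}
Here it is assumed that $\lambda_0>0$ on $(0,\tau)$, and
\[
\xi^{(m)}(x,\delta)=\frac{\delta K_x'}{\lambda_0(x)}-K_x+K_0 .
\]

\paragraph{Proportional operator}
Here it is assumed that $\omega\lambda_0$ tends to zero at $0$ and at $\infty$ for all $\omega\in\HH$, and
\[
\xi^{(p)}(x,\delta)=\frac{\delta}{S_T(x)}\left(K_x'+\frac{\lambda_0'(x)}{\lambda_0(x)}K_x\right).
\]

Under the null, the mean of each operator is a boundary term.

\begin{Proposition}\label{prop:mean}
Suppose that $f_X=f_0$ and $\E\|\xi^{(c)}(T,\Delta)\|<\infty$. Let $v_s=f_0S_C$, $v_m=S_T$ and $v_p=\lambda_0$. Then
\begin{equation}\label{eq:boundary}
\E\big[(\mathcal T_0^{(c)}\omega)(T,\Delta)\big]=\lim_{x\uparrow\tau}\omega(x)v_c(x),\qquad\omega\in\HH .
\end{equation}
If $\tau=\infty$, the limit is zero in all three cases. If $\tau<\infty$, it is zero for $c=m$, and also for $c=s$ when $f_0$ is continuous at $\tau$.
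\end{Proposition}

\section{Kernel Stein Discrepancies and Ranks}\label{sec:ranks}

Fix $c$, and write $\xi=\xi^{(c)}(T,\Delta)$, $\xi_i=\xi^{(c)}(T_i,\Delta_i)$ and $\theta=\E\xi$. The discrepancy and its estimator are
\[
\KSD(f_X\|f_0)=\sup_{\|\omega\|\le1}\E\langle\omega,\xi\rangle=\|\theta\|,
\qquad
\widehat{\KSD}(f_X\|f_0)=\|\widehat\theta_n\|,
\]
where $\widehat\theta_n=\frac1n\sum_i\xi_i$ for $c\in\{s,m\}$. For $c=p$, the unknown $S_T$ in this average is replaced by $Y/n$. Expanding $\|\widehat\theta_n\|^2$ gives the double sum by which \citet{FRXG} define the estimator.

Since $S_T$ is continuous, the variables $U_i=S_T(T_i)$ are uniform on $(0,1)$. Since it is non-increasing, $Y(T_i)$ is almost surely the rank $R_i=\#\{j\le n:U_j\le U_i\}$. For $c=p$ we therefore have
\begin{equation}\label{eq:rankform}
\widehat\theta_n=\frac1n\sum_{i=1}^n\xi_i\,\frac{nU_i}{R_i}.
\end{equation}
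Given $(\xi_i,U_i)$, the variable $R_i-1$ is binomial with parameters $n-1$ and $U_i$. The following lemma linearizes the weights in \eqref{eq:rankform}.

\begin{lemma}[Tangent line]\label{lem:tangent}
Let $u\in(0,1)$, let $R-1\sim\operatorname{Bin}(n-1,u)$, and put $\mu=\E R=1+(n-1)u$. Then
\[
\frac{nu}{R}=1-\frac{nu}{\mu^2}(R-\mu)+e,\qquad\text{where}\quad\E|e|\le\frac2\mu .
\]
\end{lemma}

For an integrable random vector $\zeta$ defined jointly with a uniform variable $U$, define the deterministic function
\[
Q_\zeta(u)=\E\left[\frac{\zeta}{U}\ind_{\{U\ge u\}}\right],\qquad 0<u<1 .
\]
The next result involves neither kernels nor censoring.

\begin{Proposition}\label{prop:linear}
Let $(\xi_i,U_i)$ be independent copies of a pair $(\xi,U)$, where $U$ is uniform on $(0,1)$ and $\xi$ takes values in a separable Hilbert space, with $\|\xi\|_2<\infty$. Let $\theta=\E\xi$, define $\widehat\theta_n$ by \eqref{eq:rankform}, and put $\eta_i=\xi_i-Q_\xi(U_i)$. Then
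\begin{equation}\label{eq:linear}
\E\Big\|\sqrt n\,(\widehat\theta_n-\theta)-\frac1{\sqrt n}\sum_{i=1}^n\eta_i\Big\|\to0 .
\end{equation}
Moreover, $\E\eta_1=0$, $\|\eta_1\|_2=\|\xi\|_2$, and $\E\langle\omega,\eta_1\rangle^2=\E\langle\omega,\xi\rangle^2$ for every $\omega$.
\end{Proposition}

\section{Limit Theorems for the Goodness-of-fit Statistics}\label{sec:test}

\subsubsection*{Technical Conditions}

Besides the standing assumptions of Sections~\ref{sec:background} and~\ref{sec:operators}, we use two conditions.

\medskip\noindent
\textbf{A) \emph{Integrability condition:}} according as $c=s$, $m$ or $p$, the expectation
\[
\E\big[\phi(T,\Delta)^2K(T,T)\big],\qquad
\E\left[\frac{\Delta\,(\partial_x\partial_yK)(T,T)}{\lambda_0(T)^2}\right]
\qquad\text{or}\qquad
\E\left[\frac{\Delta\,K^\star(T,T)}{\lambda_0(T)^2S_T(T)^2}\right]
\]
is finite, where $K^\star(x,y)=\partial_x\partial_y\big(\lambda_0(x)\lambda_0(y)K(x,y)\big)$.

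\medskip\noindent
\textbf{B) \emph{Endpoint condition:}} if $\tau<\infty$, then $\omega(x)v_c(x)\to0$ as $x\uparrow\tau$, for every $\omega\in\HH$.

\medskip
Condition A) is condition d) of \citet{FRXG}. Under the null, $\lambda_0S_T=f_0S_C$, and it becomes part i) of their condition c). We do not use part ii), which in any case follows from part i) by the Cauchy--Schwarz inequality. Nor do we use $c_0$-universality, or the assumption that $\HH$ is closed under differentiation.

By Proposition~\ref{prop:mean}, Condition B) is automatic for $c=m$, and for $c=s$ with a continuous null density. For $c=p$ it is absent from the original statement. The original proof, however, uses that $\max_iT_i\to\infty$, that is, $\tau=\infty$, and then B) is empty. The last assertion of Theorem~\ref{thm:null} shows that B) excludes only cases in which the conclusion is false. Appendix~\ref{app:example} exhibits such a case.

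\begin{Theorem}[Limit under any $f_X$; Theorem 6 of \citealp{FRXG}]\label{thm:alt}
Let $c\in\{s,m,p\}$ and assume A). Then
$\E\big|\widehat{\KSD}(f_X\|f_0)-\KSD(f_X\|f_0)\big|=O(n^{-1/2})$. In particular,
\[
\widehat{\KSD}(f_X\|f_0)^2\overset{\Prob}{\to}\KSD(f_X\|f_0)^2 .
\]
\end{Theorem}

\begin{Theorem}[Limit under the null; Theorem 8 of \citealp{FRXG}]\label{thm:null}
Let $c\in\{s,m,p\}$ and $f_X=f_0$, and assume A) and B). Let $\sigma_1,\sigma_2,\ldots$ be the eigenvalues of the operator $\Sigma\omega=\E[\langle\omega,\xi\rangle\xi]$, and let $Z_1,Z_2,\ldots$ be independent standard normal variables. Then
\[
n\,\widehat{\KSD}(f_X\|f_0)^2\overset{\mathcal D}{\to}\sum_k\sigma_kZ_k^2=r_c+\mathcal Y_c,
\]
where $r_c=\sum_k\sigma_k=\E\|\xi\|^2<\infty$ and $\mathcal Y_c=\sum_k\sigma_k(Z_k^2-1)$. If A) holds and B) fails, the left-hand side tends to infinity in probability.
\end{Theorem}

\appendix
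\section*{Appendix}
\section{Proofs}

\subsection{Proofs of Section \ref{sec:operators}: Stein Operators}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Take $g=\omega$ if $c=m$, and $g=\lambda_0\omega$ otherwise. Zeros of $\lambda_0$ do no harm in the second case: they are minima, so $\lambda_0'$ and $g'$ vanish at almost all of them. For $c\in\{s,m\}$ the operator equals $\delta g'(x)/\lambda_0(x)-g(x)+g(0+)$. By \eqref{eq:law}, its mean is
\[
\int_0^\tau(g'S_T+gS_T')\,dx+g(0+)=\lim_{x\uparrow\tau}g(x)S_T(x).
\]
For $c=p$ the operator equals $\delta g'(x)/(\lambda_0(x)S_T(x))$, and its mean is $\int_0^\tau g'\,dx=\lim_{x\uparrow\tau}g(x)$. Both integrals converge absolutely because $\xi^{(c)}(T,\Delta)$ is integrable. This proves \eqref{eq:boundary}.

For $c=m$ the limit is zero because $\omega$ is bounded. For $c=p$ and $\tau=\infty$ it is zero by assumption. For $c=s$ and $\tau=\infty$ it is the limit at infinity of the integrable function $\omega f_0S_C$, hence zero. Finally, let $c=s$ and $\tau<\infty$, with $f_0$ continuous at $\tau$. Then $S_C(\tau)=0$ or $S_0(\tau)=0$, and the latter forces $f_0(\tau)=0$.
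\end{proof}

\subsection{Proofs of Section \ref{sec:ranks}: Ranks}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
The function $1/x$ lies above its tangent at $\mu$, that is, $1/R\ge1/\mu-(R-\mu)/\mu^2$. Hence
\[
e\ \ge\ \frac{nu}{\mu}-1=-\frac{1-u}{\mu}\ \ge\ -\frac1\mu .
\]
Also, since $\frac nk\binom{n-1}{k-1}=\binom nk$,
\[
\E e=\E\frac{nu}{R}-1=\sum_{k=1}^n\binom nk u^k(1-u)^{n-k}-1\le0 .
\]
Therefore $\E|e|=\E e+2\,\E\max\{-e,0\}\le2/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The assertions about $\eta_1$ follow from Lemma~\ref{lem:hardy} below, applied to $\xi$ and to $\langle\omega,\xi\rangle$.

Let $n\ge2$, and put $\mu_i=1+(n-1)U_i$ and $a_i=nU_i/\mu_i$. Then $\mu_i\ge1$ and $0\le a_i\le1$, while $\mu_i\to\infty$ and $a_i\to1$ almost surely as $n\to\infty$. For $i\ne j$, define
\[
k_{ij}=a_i^2\,\xi_i\left(\frac{\ind_{\{U_j\le U_i\}}}{U_i}-1\right),\qquad
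q_j=Q_\xi(U_j)-\theta,\qquad d_{ij}=k_{ij}-q_j .
\]
By Lemma~\ref{lem:hardy}, $q_j$ is centered and square integrable. Apply Lemma~\ref{lem:tangent} to the $i$th weight in \eqref{eq:rankform}, conditionally on $(\xi_i,U_i)$, and call the error $e_i$. Since $R_i-\mu_i=\sum_{j\ne i}(\ind_{\{U_j\le U_i\}}-U_i)$ and $\eta_i=\xi_i-\theta-q_i$, we obtain the identity
\begin{equation}\label{eq:decomp}
\sqrt n\,(\widehat\theta_n-\theta)-\frac1{\sqrt n}\sum_i\eta_i
=\frac1{\sqrt n}\sum_i\xi_ie_i-\frac1{n^{3/2}}\sum_{i\ne j}d_{ij}+\frac1{n^{3/2}}\sum_jq_j .
\end{equation}
The last term has $L^2$ norm $\|q_1\|_2/n$. We show that the other two also tend to zero.

\medskip\noindent\emph{The first term.}
Direct integration gives $\E[n/\mu_1^2]=1$ and $\E[1/\mu_1]=\log n/(n-1)$. By Lemma~\ref{lem:tangent} and the Cauchy--Schwarz inequality,
\[
\E\Big\|\frac1{\sqrt n}\sum_i\xi_ie_i\Big\|
\le2\,\E\left[\|\xi_1\|\frac{\sqrt n}{\mu_1}\right]
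\le\frac{2n^{3/4}\log n}{n-1}+2\,\big\|\xi\ind_{\{\|\xi\|>n^{1/4}\}}\big\|_2\to0 .
\]

\noindent\emph{The second term.}
By dominated convergence,
\[
\frac1n\|k_{12}\|_2^2=\E\left[a_1^4\|\xi_1\|^2\frac{1-U_1}{nU_1}\right]\le\E\frac{\|\xi_1\|^2}{\mu_1}\to0,
\]
so $\|d_{12}\|_2^2=o(n)$. Next, $\E[d_{12}\mid U_2]=Q_\zeta(U_2)-\E\zeta$ for the pair $(\zeta,U_1)$ with $\zeta=(a_1^2-1)\xi_1$. Centering does not increase the $L^2$ norm, so Lemma~\ref{lem:hardy} and dominated convergence give
\[
\big\|\E[d_{12}\mid U_2]\big\|_2\le2\,\|(a_1^2-1)\xi_1\|_2\to0 .
\]
Now $d_{ij}$ integrates to zero in $U_j$. Hence $\E\langle d_{ij},d_{i'j'}\rangle=0$ unless $j\in\{i',j'\}$ and $j'\in\{i,j\}$. This leaves at most $2n^2$ terms with $\{i,j\}=\{i',j'\}$, each at most $\|d_{12}\|_2^2$. It also leaves at most $n^3$ terms with $j=j'$ and $i\ne i'$, in which the two factors are independent and identically distributed given $U_j$. Therefore
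\[
\Big\|\frac1{n^{3/2}}\sum_{i\ne j}d_{ij}\Big\|_2^2
\le\frac2n\|d_{12}\|_2^2+\big\|\E[d_{12}\mid U_2]\big\|_2^2\to0 .\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:test}: Limit Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:alt} and~\ref{thm:null}]
The three expectations in A) are the second moments of $\phi(T,\Delta)K_T$, of $\Delta K_T'/\lambda_0(T)$ and of $\xi^{(p)}(T,\Delta)$. The other terms of $\xi^{(s)}$ and $\xi^{(m)}$ are bounded, so $\|\xi\|_2<\infty$. Thus \eqref{eq:linear} holds in all three cases with i.i.d., centered, square-integrable $\eta_i$. For $c=p$ this is Proposition~\ref{prop:linear}, and for $c\in\{s,m\}$ it holds without error for $\eta_i=\xi_i-\theta$.

Since $\|n^{-1/2}\sum_i\eta_i\|_2=\|\eta_1\|_2$, it follows that $\E\|\widehat\theta_n-\theta\|=O(n^{-1/2})$. This proves Theorem~\ref{thm:alt}.

Let $f_X=f_0$. By Proposition~\ref{prop:mean}, B) holds if and only if $\theta=0$. If $\theta=0$, then $\E\langle\omega,\eta_1\rangle^2=\E\langle\omega,\xi\rangle^2$ for all $\omega$ in all three cases, so $\eta_1$ has covariance operator $\Sigma$. By \eqref{eq:linear},
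\[
\sqrt n\,\|\widehat\theta_n\|=\Big\|\frac1{\sqrt n}\sum_i\eta_i\Big\|+o_p(1),
\]
and Lemma~\ref{lem:clt} below gives the limit. If $\theta\ne0$, then $n\|\widehat\theta_n\|^2\to\infty$ in probability by Theorem~\ref{thm:alt}.
\end{proof}

\subsection{An Example for the Endpoint Condition}\label{app:example}

This example is not used in the proofs. Let $c=p$ and $f_X=f_0$, with $\lambda_0(x)=x^2$, $S_C(x)=\sqrt{1-x}$ on $[0,1]$, and
\[
K(x,y)=e^{-x-y}\,\frac{\sin(x-y)}{x-y}=\frac12\int_{-1}^1e^{(it-1)x}e^{(-it-1)y}\,dt .
\]
The space $\HH$ consists of the real functions $\int_{-1}^1e^{(it-1)x}h(t)\,dt$ with $h\in L^2[-1,1]$. It is closed under differentiation and its elements are $O(e^{-x})$. So $\omega\lambda_0$ has an integrable derivative and vanishes at $0$ and at $\infty$. If a finite signed measure has zero embedding under $K$ or $\partial_x\partial_yK$, then its Laplace transform vanishes on the segment $\{1+it:|t|\le1\}$, and so the measure is zero. Both kernels are therefore $c_0$-universal. Finally, $K^\star(x,x)=O(x^2)$ on $[0,1]$, so the expectation in A) is at most a constant times $\int_0^1(1-x)^{-1/2}dx$.

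All the hypotheses stated by \citet{FRXG} thus hold. However, $\tau=1$, and \eqref{eq:boundary} gives $\theta=K_1$. The squared estimator converges to $K(1,1)=e^{-2}$ under the null.

\section{Known Facts}

We include proofs of the two classical facts used above.

\begin{lemma}[Hardy's inequality and isometry]\label{lem:hardy}
Let $U$ be uniform on $(0,1)$, and let $\zeta$ take values in a separable Hilbert space, with $\|\zeta\|_2<\infty$. Then $\E Q_\zeta(U)=\E\zeta$ and $\|\zeta-Q_\zeta(U)\|_2=\|\zeta\|_2$. In particular, $\|Q_\zeta(U)\|_2\le2\|\zeta\|_2$.
\end{lemma}

\begin{proof}
The first identity is Fubini's theorem. For the second, suppose that $\zeta$ is bounded, and let $(\zeta',U')$ be an independent copy of $(\zeta,U)$. By Fubini's theorem, which applies since $\E[1/\max\{U,U'\}]=2$, and by symmetry,
\[
\int_0^1\|Q_\zeta(u)\|^2du
=\E\frac{\langle\zeta,\zeta'\rangle}{\max\{U,U'\}}
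=2\,\E\left[\frac{\langle\zeta,\zeta'\rangle}{U'}\ind_{\{U'\ge U\}}\right]
=2\,\E\langle\zeta,Q_\zeta(U)\rangle .
\]
Expanding $\|\zeta-Q_\zeta(U)\|_2^2$ gives the claim. For general $\zeta$, let $\zeta_L=\zeta\ind_{\{\|\zeta\|\le L\}}$. As $L\to\infty$, the vectors $Q_{\zeta_L}(U)$ converge pointwise to $Q_\zeta(U)$, and they are Cauchy in $L^2$ by the bounded case. The identity therefore passes to the limit.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\eta_i$ be i.i.d.\ centered vectors in a separable Hilbert space, with $\|\eta_1\|_2<\infty$. Let $\sigma_k$ be the eigenvalues of their covariance operator. Then $\sum_k\sigma_k=\|\eta_1\|_2^2$, and
$\|n^{-1/2}\sum_{i\le n}\eta_i\|^2\overset{\mathcal D}{\to}\sum_k\sigma_kZ_k^2$, where the $Z_k$ are independent standard normal variables.
\end{lemma}

\begin{proof}
The covariance operator is non-negative and has finite trace $\|\eta_1\|_2^2$, so it has an orthonormal eigenbasis $(\psi_k)$. By Parseval's identity, the squared norm equals $\sum_k\big(n^{-1/2}\sum_i\langle\eta_i,\psi_k\rangle\big)^2$. By the central limit theorem in $\mathbb R^d$, the sum of the first $d$ terms converges in distribution to $\sum_{k\le d}\sigma_kZ_k^2$. The remaining terms are non-negative and have total mean $\sum_{k>d}\sigma_k$, both for every $n$ and in the proposed limit. So the expectations of a bounded $1$-Lipschitz function of the two variables differ asymptotically by at most $2\sum_{k>d}\sigma_k$. Let $d\to\infty$.
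\end{proof}

\end{document}
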